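# Degrees of freedom in boolean regression

Claude

*Autonomous unpublished manuscript*

We study how accurately the error probability $p$ of a boolean regression can be estimated when the regression function is known only to be monotone. The observations are made at fixed points of an arbitrary partial order, the errors are independent and symmetric, and $p$ is at most a known constant below $1/2$. Boros, Hammer and Hooker estimate $p$ by the error rate of the best-fitting function, whose bias need not vanish as the design grows. We associate with each design a number $\nu$ of degrees of freedom and obtain, in polynomial time, a confidence interval for $p$ of length $O(\nu^{-1/2})$. We show that on no design can a confidence set with exact coverage have a worst-case expected length of smaller order. Arbitrary estimates can sometimes do better, but their worst-case error is always at least of order $\nu^{-2/3}$. Both exponents are attained, the second up to a logarithmic factor. If the planted clique conjecture holds, no polynomial-time method improves the exponent $1/2$, even on a class of designs for which $2/3$ is attainable.

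## 1. Introduction

A boolean regression explains data by a boolean function together with a probability $p$ that an observation departs from it. Any statement of confidence in the function depends on $p$. Boros, Hammer and Hooker [4] noticed that their estimate of $p$ is biased. They found no pivot with which to eliminate $p$, and based their confidence levels on a prior distribution. We ask how much the data alone can reveal about $p$ when the function is monotone. The answer depends sharply on where the observations are made.

### 1.1. SOME EXAMPLES

An auditor has $N$ decisions of an insurance underwriter and wants to know how often the underwriter deviates from her own policy. The policy is unknown, except that improving an application never turns an acceptance into a rejection. The deviation rate is known to be bounded away from $1/2$.

Suppose the applications come in pairs, one member better than the other, and that different pairs cannot be compared. For some policies, the best monotone fit then hides at least half of the deviations on average. Nevertheless $p$ can be estimated, and the best possible error is of order $N^{-1/4}$. If the applications come in ordered triples, it is of order $N^{-1/2}$.

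Suppose next that each of the $N=2^n$ profiles on $n$ boolean attributes occurs once. The error rate of the best fit can have a bias of order $(\log N)^{-1/2}$, whereas the estimate given below has error of order $N^{-1/2}$.

Finally, suppose the applications form two tiers, with an irregular pattern of comparisons between them. We will describe a class of such designs on each of which an error of order $N^{-1/2}$ is possible. Yet if the planted clique conjecture holds, no polynomial-time algorithm guarantees error $N^{-3/8-\gamma}$ on this class for any $\gamma>0$. The best fit itself is always computable by a minimum cut [4].

### 1.2. ADVANTAGES OF ESTIMATION WITHOUT A FIT

The smallest attainable error rate is also the usual basis for bounding $p$ in learning theory [1,7]. The guarantees require many more observations than the function class can fit freely. For monotone functions this means that $N$ must greatly exceed the size of the largest antichain. Otherwise one meets the incidental parameter problem of Neyman and Scott [14]. We avoid it by never estimating the function.

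Noise rates can also be read off from the extreme values of a regression function [16], but this uses smoothness and a random design. Kong and Valiant [11] estimate the noise level of a linear model with a random design from too few observations to fit it. Meyer and Woodroofe [12] correct the residual variance of a numerical monotone fit by data-dependent degrees of freedom, which differ from ours. Work on isotonic regression over partial orders [6,9] concerns the function rather than the noise. We know of no earlier minimax bounds for $p$ on a general fixed partial order.

Several of our tools are borrowed. Centering a noisy label to remove its bias is standard [13]. Our lower bounds use the chi-square method [10] with Shearer's distribution on independent sets [17,18]. We also use that distribution where it is only a signed measure, in the spirit of Barankin [2]. Reductions from planted clique to statistical problems follow Berthet and Rigollet [3]. Ours adapts the vertex-splitting constructions of [5,8] so that they produce the observations as well as the order.

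### 1.3. OUTLINE OF THE PAPER

Section 2 states the model and defines the degrees of freedom $\nu$. In section 3, we construct the confidence interval of length $O(\nu^{-1/2})$ (theorem 1).

Section 4 gives two lower bounds that hold for every design. Pivots and exact confidence sets cannot resolve $p$ more finely than order $\nu^{-1/2}$ (theorem 2), and no estimate can do better than order $\nu^{-2/3}$ (theorem 3).

In section 5, we exhibit designs that attain the second bound up to a logarithmic factor. Assuming the planted clique conjecture, we show that polynomial-time methods cannot improve the exponent $1/2$ on them (theorem 4).

## 2. Basic concepts

### 2.1. THE MODEL

Let $X$ be a finite set with a partial order $\prec$, and let $F$ be the class of monotone functions $f:X\to\{0,1\}$. A *design* consists of $X$ and a list $x^1,\dots,x^N$ in which each point of $X$ occurs at least once. We observe

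$$y_i=f(x^i)\oplus\varepsilon_i,\qquad i=1,\dots,N, \tag{1}$$

where $f\in F$ and the $\varepsilon_i$ are independent, each equal to 1 with probability $p$. Every finite order can be represented by 0–1 vectors under componentwise comparison: send $x$ to the indicator vector of $\{x':x'\preceq x\}$. Our examples are therefore instances of ordinary monotone regression.

We fix $0<\rho<1/2$ and assume $0\le p\le\rho$, as in Model 1 of [4], but we use no prior distribution. We write $h=1-2p$. Implicit constants may depend on $\rho$, and all statistics may be randomized.

The *accuracy* $r^*$ of a design is the infimum of the numbers $r$ for which some estimate $\tilde p$ satisfies

$$Pr_{f,p}(|\tilde p-p|\le r)\ge 0.95\qquad\text{for all } f\in F,\ p\le\rho. \tag{2}$$

Let $e(g)$ be the number of observations that disagree with $g$. The error-minimizing estimate of [4] is $\hat p=\min_{g\in F}e(g)/N$. Suppose the design contains an antichain of $w$ points, each observed once, and let $f$ equal 1 exactly at the points strictly above one of them. This function stays monotone under any change of its values on the antichain. A fit can therefore absorb all errors there, and

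$$E(\hat p)\le p\,(1-w/N). \tag{3}$$

### 2.2. DEGREES OF FREEDOM

Two observations $i\ne j$ form a *comparable pair* if $x^i\preceq x^j$ or $x^j\preceq x^i$. The pair is *strong* if $x^i=x^j$ or some point of $X$ lies strictly between $x^i$ and $x^j$. A set $Z$ of observations is *flat* if it contains no strong pair. Writing $c(Z)$ for the number of comparable pairs in $Z$, we define

$$\nu=\min_{Z\text{ flat}}\left\{N-|Z|+\sqrt{c(Z)}\right\}. \tag{4}$$

We assume that the design has a comparable pair, since otherwise monotonicity is no restriction. Then $1\le\nu\le N$.

Table 1 lists the examples of section 1.1. In the first row, deleting $d$ observations leaves at least $N/2-d$ comparable pairs, which gives $\nu=\sqrt{N/2}$. The next two rows have $N/3$ and $N/4$ disjoint strong pairs, respectively; in the cube one pairs $(0,0,x)$ with $(1,1,x)$. The last row and the column $r^*$ follow from theorems 1, 3 and 4 and the proof of theorem 4.

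**Table 1.** Orders of magnitude for four designs, with one observation per point.

| Design | $w/N$ in (3) | $\nu$ | $r^*$ |
|---|---|---|---|
| Unrelated two-point chains | $1$ | $N^{1/2}$ | $N^{-1/4}$ |
| Unrelated three-point chains | $1$ | $N$ | $N^{-1/2}$ |
| The cube $\{0,1\}^n$ | $(\log N)^{-1/2}$ | $N$ | $N^{-1/2}$ |
| The random designs of section 5 | $1$ | $(N\log N)^{3/4}$ | $N^{-1/2}$ |

## 3. Confidence intervals for the error probability

### 3.1. SELECTION OF PAIRS

If $i\neq j$ and $x^i\preceq x^j$, then $f(x^i)=0$ or $f(x^j)=1$. One of the independent factors in $(y_i-p)(1-y_j-p)$ therefore has mean zero, whatever $f$ may be. We will estimate $p$ from a weighted sum of such products.

**LEMMA 1**

One can find in polynomial time an integer $k\ge\nu/10$ and either

(a) $k$ disjoint strong pairs, or

(b) $k^2$ comparable pairs in which no observation occurs more than $k$ times.

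*Proof*

For a trial value $k$, build greedily a maximal family of disjoint strong pairs. Build also a maximal set $H$ of comparable pairs in which no observation occurs more than $k$ times. Suppose the first family has fewer than $k$ members and $|H|<k^2$.

Delete the observations in the first family and those that occur $k$ times in $H$. There are fewer than $2k$ of each kind. By maximality, the remaining set is flat and all its comparable pairs belong to $H$. Hence $\nu<5k$.

The procedure thus succeeds for every $k\le\nu/5$, and it always succeeds for $k=1$. Take the largest $k\le N$ for which it succeeds. □

We turn these pairs into a weighted bipartite graph with sides $L$ and $U$, whose vertices are labelled by observations. Write each pair as $(i,j)$ with $x^i\preceq x^j$.

In case (b), $L$ has one vertex for each observation that occurs as a first member, and $U$ has one for each that occurs as a second member. Each pair gives an edge of weight 1.

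In case (a), a pair with $x^i=x^j$ gives a component consisting of one edge of weight 1. For every other pair, choose an observation $v$ with $x^i\prec x^v\prec x^j$, and group the pairs according to $v$. A group $(i_1,j_1),\dots,(i_s,j_s)$ gives a component with vertices labelled $i_1,\dots,i_s,v$ in $L$ and $j_1,\dots,j_s,v$ in $U$. Its edges are all $(i_t,j_{t'})$, with weight $s^{-1/2}$, and all $(i_t,v)$ and $(v,j_t)$, with weight 1.

In both cases the graph has the following properties.

1. The ends of an edge have distinct labels $i$ in $L$ and $j$ in $U$, with $x^i\preceq x^j$. The neighbors of any vertex have distinct labels.
2. No observation labels more than three vertices.
3. Every degree is between 1 and $2k$, and there are at most $3k^2$ edges.

The squared weights sum to at most $3k$ in case (a) and to $k^2$ in case (b). Let $A_{ab}=A_{ba}$ be the weights rescaled so that their squares sum to 1 over the edges. Put $R_a=(\sum_bA_{ab}^2)^{1/2}$, so that $\sum_aR_a^2=2$. A sum over $ab$ will always count each edge once.

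### 3.2. A PIVOT

For a vertex $a$ labelled $i$, let $(z_a,g_a)=(y_i,f(x^i))$ if $a\in L$, and $(z_a,g_a)=(1-y_i,1-f(x^i))$ if $a\in U$. Monotonicity gives $g_ag_b=0$ on every edge. For a trial value $q\in[0,1]$, put $\delta=p-q$ and

$$\mu_a=E(z_a-q)=\delta+hg_a,\qquad t_a=R_a^{-1}\sum_bA_{ab}\mu_b .$$

On every edge,

$$\mu_a\mu_b=\delta^2+\delta h(g_a+g_b). \tag{5}$$

Vertices with large $t_a$ would contribute too much variance to the plain sum of products, so we damp them with the help of a pilot sample. Place each observation in the pilot sample independently with probability $1/2$. Let $\eta_a=1$ if the label of $a$ is in the pilot sample, and $\eta_a=0$ otherwise. Define

$$S_a=R_a^{-1}\sum_bA_{ab}\eta_b(z_b-q),\qquad \omega_{ab}=\frac{(1-\eta_a)(1-\eta_b)}{1+|S_a|+|S_b|},$$

$$T(q)=\sum_{ab}A_{ab}\,\omega_{ab}\,(z_a-q)(z_b-q). \tag{6}$$

Given the pilot sample and its outcomes, the $\omega_{ab}$ are constants and the other outcomes keep their original distribution. The conditional mean of $T(q)$ is therefore

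$$\bar T(q)=\sum_{ab}A_{ab}\,\omega_{ab}\,\mu_a\mu_b .$$

By (5), $T(p)$ has mean zero for every $f\in F$. We first bound the fluctuation about $\bar T$.

**LEMMA 2**

If $\delta\ge-k^{-1/2}$, then $E(T(q)-\bar T(q))^2\le25$.

*Proof*

Let $\xi_a=z_a-Ez_a$ and $\beta_a=\sum_bA_{ab}\omega_{ab}\mu_b$. Then

$$T-\bar T=\sum_a\beta_a\xi_a+\sum_{ab}A_{ab}\omega_{ab}\xi_a\xi_b .$$

Collect the terms that involve the same observation or the same pair of observations. There are at most three and nine such terms, respectively. The collected terms are conditionally orthogonal, and $E\xi_a^2\le1/4$. Hence

$$E(T-\bar T)^2\le\frac34\sum_aE\beta_a^2+\frac9{16}. \tag{7}$$

We have $|\mu_b|\le\mu_b+2k^{-1/2}$ and $\sum_bA_{ab}\le\sqrt{2k}\,R_a$. Since $t_a=2ES_a$,

$$|\beta_a|\le R_a\,\frac{t_a+3}{1+|S_a|}\le R_a\,(3+2|S_a-ES_a|).$$

The variables $\eta_b(z_b-q)$ in $S_a$ are independent, and each lies in an interval of length 1. Thus $S_a$ has variance at most $1/4$, and $E\beta_a^2\le16R_a^2$. The right side of (7) is at most $24+9/16$. □

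To measure the signal when $\delta>0$, let

$$\phi_{ab}=\frac{A_{ab}\mu_a\mu_b}{1+t_a+t_b},\qquad \Phi=\sum_{ab}\phi_{ab}.$$

**LEMMA 3**

If $\delta\ge k^{-1/2}$, then $\Phi\ge h\delta\sqrt k/7$.

*Proof*

The $t_a$ do not depend on the scale of the weights, so we compute with the original weights and rescale at the end.

In case (b), let $d_a\le k$ be the degree of $a$, and let $r_a$ be the fraction of its neighbors $b$ with $g_b=1$. Then $t_a=\sqrt{d_a}\,(\delta+hr_a)$, so

$$1+t_a+t_b\le\sqrt k\,(3\delta+hr_a+hr_b).$$

Call $a$ heavy if $hr_a>\delta$. An edge with no heavy end contributes at least $\delta/(5\sqrt k)$.

A heavy vertex $a$ has $d_ar_a$ neighbors $b$ with $g_b=1$. Each of them has $r_b=0$, and in particular is not heavy. Each of these edges contributes at least $\delta h/(4\sqrt k\,hr_a)$, for a total of at least $d_a\delta/(4\sqrt k)$.

No edge has been counted twice, and the degrees of the heavy vertices sum to at least the number of edges with a heavy end. The total is therefore at least $k^2\delta/(5\sqrt k)$. Division by $k$ proves the claim.

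In case (a), a single-edge component has $g_a+g_b=1$ and $t_a,t_b\le1$, so it contributes at least $\delta h/3$. Consider a group of $s$ pairs, and assume by symmetry that $f(x^v)=1$. All its vertices in $U$ have $\mu=\delta$, and the vertex $v$ in $L$ has $\mu=\delta+h$. Fix a vertex $b$ labelled $j_t$, and let

$$m=\sum_aA_{ab}\mu_a\ge h+\sqrt s\,\delta .$$

Then $t_b=m/\sqrt2$. Each neighbor $a$ of $b$ has degree at most $2s$, so $t_a\le\sqrt{2s}\,\delta\le2m$ by the Cauchy–Schwarz inequality. Hence

$$\sum_a\phi_{ab}\ge\frac{\delta m}{1+3m}\ge\frac{\delta h}4 .$$

The total over all $k$ pairs is at least $k\delta h/4$. Rescaling divides it by at most $\sqrt{3k}$, and $4\sqrt3<7$. □

### 3.3. CONFIDENCE LEVELS

Fix a threshold $\lambda>2$, and consider the grid of multiples of $k^{-1/2}$ in $[0,1]$. Our estimate $\tilde p$ is the smallest grid point $q$ with $T(q)\le\lambda$, or 0 if there is none. It is computed in polynomial time.

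**THEOREM 1**

For every $0<\alpha<1$ there are constants $\lambda$ and $J$, depending only on $\alpha$ and $\rho$, such that for every design, every $f\in F$ and every $p\le\rho$,

$$Pr_{f,p}\left(|\tilde p-p|\le J/\sqrt k\right)\ge1-\alpha .$$

In particular, $r^*=O(\nu^{-1/2})$.

*Proof*

Let $q$ be the smallest grid point with $q\ge p$, so that $-k^{-1/2}<\delta\le0$. By (5) and property 3,

$$\bar T(q)\le\frac1k\sum_{ab}A_{ab}\le\sqrt3<2 .$$

Lemma 2 gives $Pr(T(q)>\lambda)\le25/(\lambda-2)^2$. Choose $\lambda$ so that this is at most $\alpha/2$. Outside this event, some grid point qualifies and $\tilde p<p+k^{-1/2}$.

Now consider a grid point with $\delta\ge k^{-1/2}$, so that all $\mu_a$ are positive. Let $\zeta_a=R_a^{-1}\sum_bA_{ab}\eta_b\xi_b$. Then $|S_a|\le t_a+|\zeta_a|$, and so

$$1+|S_a|+|S_b|\le(1+t_a+t_b)(1+|\zeta_a|+|\zeta_b|).$$

The Cauchy–Schwarz inequality now gives $\bar T\ge V^2/W$, where

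$$V=\sum_{ab}\phi_{ab}(1-\eta_a)(1-\eta_b),\qquad W=\sum_{ab}\phi_{ab}(1+|\zeta_a|+|\zeta_b|).$$

We have $EV=\Phi/4$ and $\sum_b\phi_{ab}\le\mu_aR_at_a/(1+t_a)\le R_a$. Moving one observation into or out of the pilot sample therefore changes $V$ by at most the sum of $R_a$ over the vertices it labels. By the Efron–Stein inequality, the variance of $V$ is at most $\frac34\sum_aR_a^2=\frac32$. Thus $Pr(V<\Phi/8)\le96/\Phi^2$.

Hoeffding's inequality gives $Pr(|\zeta_a|\ge t)\le2e^{-2t^2}$. It follows that $E\zeta_a^6\le3/2$ and $\|W\|_6\le4\Phi$. If $T\le\lambda$ and $V\ge\Phi/8$, then

$$\Phi^2/64\le W\bar T\le W(\lambda+|T-\bar T|).$$

By Hölder's inequality and lemma 2, the $L^{3/2}$ norm of the right side is at most $4\Phi(\lambda+5)$. Markov's inequality yields

$$Pr(T(q)\le\lambda)\le\frac{96}{\Phi^2}+\left(\frac{256(\lambda+5)}{\Phi}\right)^{3/2}. \tag{8}$$

By lemma 3, $\Phi\ge(1-2\rho)\delta\sqrt k/7$. The values of $\delta\sqrt k$ on the grid are spaced one apart. The sum of (8) over the grid points with $\delta\sqrt k\ge J$ is therefore at most $\alpha/2$ for a suitable $J\ge1$. Outside these events, no grid point $q\le p-J/\sqrt k$ qualifies. □

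### 3.4. PRACTICAL CONSIDERATIONS

The interval $\tilde p\pm J/\sqrt k$ does not require the minimum in (4) to be computed. Its coverage is conservative, and we have not tried to optimize the constants.

The interval can also be used to assess a rule $g$ that was proposed before the data were seen. Let $d$ be the fraction of observations at which $g$ and $f$ differ. Then $e(g)/N$ has mean $p+(1-2p)d$ and variance at most $1/(4N)\le1/(4\nu)$. Substituting $\min\{\tilde p,\rho\}$ for $p$ and solving for $d$ gives the following.

**COROLLARY 1**

For any boolean function $g$ fixed in advance, a 95% confidence interval for $d$ of length $O(\nu^{-1/2})$ can be found in polynomial time, with no prior distribution on $f$ or $p$.

## 4. Lower bounds

### 4.1. A SIGNED MIXTURE OF MONOTONE FUNCTIONS

We will imitate a small amount of additional noise by changing the function at random. The changes cannot be independent, because the function must stay monotone. Shearer's distribution [18] makes them nearly so.

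**LEMMA 4**

Let $Z$ be flat, $D=N-|Z|$ and $M=c(Z)$. Suppose that no member of $Z$ is comparable to more than $\Delta\ge1$ other members. There is $f_0\in F$ with the following property. Let $p=\rho-\delta$, where

$$0\le\delta\le\frac{\rho}{20\,(D+\sqrt M+\Delta)^{1/2}} . \tag{9}$$

Then there are real weights $\pi(f)$, $f\in F$, with sum 1, such that

$$\Lambda(y)=\frac{\sum_f\pi(f)\,Pr_{f,p}(y)}{Pr_{f_0,\rho}(y)}\qquad\text{satisfies}\qquad E_{f_0,\rho}(\Lambda-1)^2\le\frac1{100}.$$

If also $\delta\le(1-2\rho)/(4\Delta)$, the weights are nonnegative.

*Proof*

The members of $Z$ lie at distinct points. Remove those whose points are also observed outside $Z$. At most $2D$ observations now lie outside $Z$, and we may regard $Z$ as a set of points, each observed once. Let $G$ be its comparability graph.

Let $f_0(x)=1$ exactly when $x$ lies strictly above a point of $Z$. For an independent set $I$ of $G$, obtain $f_I$ from $f_0$ by changing its values on $I$.

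We claim that $f_I$ is monotone. Suppose $x\prec x'$, $f_I(x)=1$ and $f_I(x')=0$. Then $x\succeq x''$ for some $x''\in Z$. Hence $f_0(x')=1$ and $x'\in I$. By flatness, $x=x''$ and no point of $Z$ lies strictly below $x$. Hence $f_0(x)=0$ and $x\in I$, which contradicts the independence of $I$.

Let $u=\delta/h$. For $S\subseteq Z$, put $m(S)=u^{|S|}$ if $S$ is independent and $m(S)=0$ otherwise. Give $f_I$ the weight

$$\pi(I)=\sum_{I\subseteq S\subseteq Z}(-1)^{|S\setminus I|}m(S).$$

This expression vanishes unless $I$ is independent. By Möbius inversion,

$$\sum_{I\supseteq S}\pi(I)=m(S), \tag{10}$$

so the weights sum to 1.

To examine their signs, let $Q(Y)=\sum_{S\subseteq Y}(-1)^{|S|}m(S)$, and let $I^+$ consist of $I$ and its neighbors. For independent $I$ we have $\pi(I)=u^{|I|}Q(Z\setminus I^+)$. For $v\in Y$,

$$Q(Y)=Q(Y\setminus\{v\})-u\,Q(Y\setminus\{v\}^+). \tag{11}$$

If $\delta\le(1-2\rho)/(4\Delta)$, then $u\le1/(4\Delta)$. In that case $Q(Y)\ge(1-2u)Q(Y\setminus\{v\})>0$, by induction on $|Y|$. Indeed, removing the neighbors of $v$ one at a time gives

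$$Q(Y\setminus\{v\})\ge(1-2u\Delta)\,Q(Y\setminus\{v\}^+)\ge\tfrac12Q(Y\setminus\{v\}^+),$$

and (11) completes the step. The weights are then nonnegative.

It remains to bound $\Lambda$, for which the signs do not matter. Let $z_i=y_i\oplus f_0(x^i)$ and $\sigma^2=\rho(1-\rho)\ge\rho^2$. Under $(f_0,\rho)$, the functions $\psi_B=\prod_{i\in B}(z_i-\rho)/\sigma$, for $B\subseteq\{1,\dots,N\}$, form an orthonormal basis. Under $(f_I,p)$, the $z_i$ are independent and $E(z_i-\rho)=h(1_I(i)-u)$. Expanding the product and applying (10), we obtain

$$E_{f_0,\rho}(\Lambda\psi_B)=\left(-\frac\delta\sigma\right)^{|B|}\sum_{\substack{S\subseteq B\cap Z\\ S\text{ independent}}}(-1)^{|S|}.$$

The last sum is zero if the subgraph induced by $B\cap Z$ has an isolated vertex. Its absolute value is always at most $2^{|B\cap Z|}$. Put $\theta=4\delta^2/\sigma^2$. Splitting $B\cap Z$ into components and using Parseval's identity gives

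$$E_{f_0,\rho}\Lambda^2\le(1+\theta/4)^{2D}\prod_C\left(1+\theta^{|C|}\right),$$

where $C$ ranges over the connected sets of $G$ with at least two vertices.

There are at most $2M\cdot4^{s-1}\Delta^{s-2}$ such sets of size $s$. To specify one, choose a rooted ordered tree with $s$ nodes (at most $4^{s-1}$ ways) and the image of its first edge (at most $2M$ ways). Then choose, for each further node, a neighbor of the image of its parent.

By (9), $\theta(D+\sqrt M+\Delta)\le1/100$. Hence

$$\sum_C\theta^{|C|}\le\frac{8M\theta^2}{1-4\Delta\theta}\le16M\theta^2,$$

and $E_{f_0,\rho}\Lambda^2\le\exp(\theta D/2+16M\theta^2)\le1.01$. Since $E_{f_0,\rho}\Lambda=1$, the lemma follows. □

We apply the lemma to a subset of the set that attains the minimum in (4). That set has at most $\nu^2$ comparable pairs. Deleting its members of degree greater than $\Delta$ leaves a flat set with degrees at most $\Delta$ and

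$$D+\sqrt M\le\nu+2\nu^2/\Delta . \tag{12}$$

### 4.2. PIVOTS AND EXACT CONFIDENCE SETS

The pivot sought in [4] would remove $p$ from statements about $f$. Here the roles are exchanged. We call a statistic a *pivot for the value $p$* if its mean under $(f,p)$ is the same for all $f\in F$. This includes the statistic $T(p)$ of section 3. It also includes every bounded function of a statistic whose whole distribution is free of $f$.

**THEOREM 2**

For every design there is $f_0\in F$ such that the following hold, where $E_0$ and $\mathrm{Var}_0$ refer to $(f_0,\rho)$.

(a) If $0\le\rho-p\le\rho/(40\sqrt\nu)$ and $T$ is a pivot for $p$ with mean $\tau$, then

$$|E_0T-\tau|\le\tfrac1{10}\sqrt{\mathrm{Var}_0T}.$$

(b) If a confidence set covers $p$ with probability exactly $0.95$ for all $f\in F$ and $p\le\rho$, then its expected length under $(f_0,\rho)$ is at least $\rho/(45\sqrt\nu)$.

*Proof*

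Take $\Delta=\nu$ in (12). Then $D+\sqrt M+\Delta\le4\nu$, so lemma 4 applies. Since $T$ has the same mean for every $f$ and the weights sum to 1, we have $E_0(\Lambda T)=\tau$ even if some weights are negative. Thus

$$\tau-E_0T=E_0\big((\Lambda-1)(T-E_0T)\big),$$

and (a) follows from the Cauchy–Schwarz inequality.

For (b), the indicator that the set contains $p$ is a pivot for $p$, with standard deviation at most $1/2$. Under $(f_0,\rho)$, the set therefore contains each $p$ in the range of (a) with probability at least $0.9$. Integrating over $p$, as in [15], gives the bound. □

### 4.3. ARBITRARY ESTIMATES

For an arbitrary estimate the mixture must be a probability distribution, which forces a smaller choice of $\Delta$.

**THEOREM 3**

Let $c_0=\rho(1-2\rho)/80$. Every design satisfies

$$r^*\ge c_0\max\{\nu^{-2/3},\,N^{-1/2}\}.$$

If no observation is comparable to more than $\sqrt\nu$ others, then $r^*\ge c_0\nu^{-1/2}$, so that theorem 1 is optimal up to a constant factor.

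*Proof*

Suppose $\delta$ satisfies both conditions of lemma 4, and that (2) holds for some $r<\delta/2$. Consider the event $|\tilde p-(\rho-\delta)|\le r$. It has probability at least $0.95$ under the mixture and at most $0.05$ under $(f_0,\rho)$. But these probabilities differ by at most $E_{f_0,\rho}|\Lambda-1|\le0.1$. Consequently,

$$r^*\ge\min\left\{\frac{\rho}{40\,(D+\sqrt M+\Delta)^{1/2}},\ \frac{1-2\rho}{8\Delta}\right\}.$$

For the bound $c_0\nu^{-2/3}$, take $\Delta=\nu^{2/3}$ in (12), which gives $D+\sqrt M+\Delta\le4\nu^{4/3}$. For $c_0N^{-1/2}$, take $Z=\emptyset$ and $\Delta=1$. For the last assertion, take the minimizing set in (4) and $\Delta=\sqrt\nu$. □

## 5. Designs with two levels

### 5.1. STATISTICAL AND COMPUTATIONAL ACCURACY

Theorems 1 and 3 place $r^*$ between the orders $\nu^{-2/3}$ and $\nu^{-1/2}$. The first three rows of table 1 lie at the upper end. We now show that the lower end also occurs, so that $\nu$ alone does not determine $r^*$.

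Call a design *favorable* if it has one observation per point, has no three-point chain, and satisfies

$$N^{3/4}\le\nu\le N^{3/4}\log N,\qquad r^*\le8N^{-1/2}. \tag{13}$$

Such a design has $r^*=O(\nu^{-2/3}\log^{2/3}\nu)$.

We use the planted clique conjecture in the following form (see [3,5]). Fix $0<\gamma<1/2$. No randomized polynomial-time algorithm distinguishes, with both error probabilities at most $1/3$ for all large $n$, the random graph $G(n,1/2)$ from the same graph with a clique added on a uniformly random set of $\lfloor n^{1/2-\gamma}\rfloor$ vertices.

**THEOREM 4**

(a) There are arbitrarily large favorable designs. Hence the exponent $2/3$ in theorem 3 cannot be decreased.

(b) Assume the planted clique conjecture, and let $\gamma>0$. No randomized polynomial-time algorithm, given the design and the observations, satisfies (2) with $r=\nu^{-1/2-\gamma}$ on all sufficiently large favorable designs.

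### 5.2. A REDUCTION FROM PLANTED CLIQUE

*Proof of theorem 4*

We may assume $\gamma<1$. Let $\Gamma$ be a graph on $n$ vertices, drawn from one of the two distributions in the conjecture with clique size $\kappa=\lfloor n^{(1-\gamma)/2}\rfloor$. Let $K$ be the planted clique, with $K=\emptyset$ if there is none. Fix disjoint vertex sets $V_1,V_2$ of size $n'=\lfloor n/2\rfloor$ and a rational $p\in(0,\rho/2]$. Set

$$m=\left\lceil\frac{n^{4/3}}{\log n}\right\rceil,\qquad \ell=\frac{2m}{n'},\qquad q=\frac1{2\ell^2},\qquad s=\frac{p}{1-p-(1-2p)\kappa/n}.$$

For large $n$ we have $s\le1/2$.

*The construction.* The design has a lower level $L$ and an upper level $U$, each of $m$ points. Each point independently receives a parent with probability $s$. The parent is uniform in $V_1$ for a point of $L$, and uniform in $V_2$ for a point of $U$.

A point with a parent independently gets $z_x=1$ with probability $1-p$. In all other cases $z_x=0$. The observations are $y_x=z_x$ on $L$ and $y_x=1-z_x$ on $U$.

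By Chernoff's bound, with probability $1-o(1)$ no vertex has more than $\ell$ children. If one does, we give up.

For $u\in V_1$ and $v\in V_2$, let $B_{uv}$ be the set of pairs consisting of a child of $u$ and a child of $v$. Put $b_{uv}=1-(1-q)^{|B_{uv}|}\le1/2$. If $uv$ is an edge of $\Gamma$, no pair in $B_{uv}$ is related. If it is not an edge, then with probability $1-2b_{uv}$ no pair is related. With the remaining probability $2b_{uv}$, we relate the pairs independently with probability $q$, conditioned on relating at least one.

Each pair in $L\times U$ that involves a point with no parent is related independently with probability $q$. We put $x\prec x'$ for the related pairs $(x,x')\in L\times U$. All of this can be sampled in polynomial time with negligible error.

*The resulting distribution.* Let $I$ be the set of points with a parent in $K$. Given $K$, the parents and $z$, no two points of $I$ are related, and all other pairs in $L\times U$ are related independently with probability $q$. At a cost of $o(1)$ in total variation, we may suppose that this also holds in the event that we gave up. This distribution depends only on $I$. Hence, given $K$ and $I$, the order is independent of $z$.

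Given $K$ and $I$, the $z_x$ are also independent of one another. They have mean $1-p$ on $I$, mean $\psi(\theta_1)$ on $L\setminus I$, and mean $\psi(\theta_2)$ on $U\setminus I$, where

$$\theta_j=\frac{|K\cap V_j|}{n'},\qquad \psi(t)=\frac{s(1-t)(1-p)}{1-st}.$$

Our choice of $s$ gives $\psi(\kappa/n)=p$, and $|\psi'|\le1$ on $[0,1]$. Let $f_0$ be 0 on $L$ and 1 on $U$.

If there is no clique, the observations follow (1) with function $f_0$ and error probability

$$p'=\psi(0)=p+s(1-2p)\kappa/n, \tag{14}$$

which is at most $\rho$ for large $n$.

If there is a clique, let $f_I$ be $f_0$ with its values changed on $I$. It is monotone because $I$ contains no related pair. The Kullback–Leibler divergence of the conditional distribution of the observations from the model $(f_I,p)$ is at most

$$\frac{m}{p(1-p)}\sum_{j=1}^2(\theta_j-\kappa/n)^2 .$$

Each $\theta_j$ has mean $\kappa/n$ and variance at most $\kappa/n'^2$. The expected divergence is thus $O(m\kappa/n^2)=O(n^{-1/6})$. By Pinsker's inequality, the observations follow the model $(f_I,p)$ up to $o(1)$ in total variation.

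*The design is favorable.* Let $t=\lceil3q^{-1}\log m\rceil$. In either case, the following statements hold with probability $1-o(1)$.

First, $|I|\le m/2$, since $E|I|\le2m\kappa/n$. Second, the number $M$ of related pairs is of order $qm^2=n'^2/8$, and no point lies in more than $n$ of them. This follows from Chernoff's bound, since $qm=O(n^{2/3}\log n)$. Third, among any $t$ points of $L\setminus I$ and any $t$ points of $U\setminus I$ there is a related pair. The failure probability here is at most $m^{2t}e^{-qt^2}\le m^{-t}$.

The whole design is flat, and deleting $d$ points leaves at least $M-dn$ related pairs. Hence

$$\min\{M/(2n),\sqrt{M/2}\}\le\nu\le\sqrt M .$$

Thus $\nu$ is of order $n$. As $N=2m$, this is of order $(N\log N)^{3/4}$, which gives the first part of (13).

For any monotone $f$, no point of $L\setminus I$ with $f=1$ is related to a point of $U\setminus I$ with $f=0$. One of these two sets therefore has fewer than $t$ points. Consider the average of $y$ over $L\setminus I$ and the average of $1-y$ over $U\setminus I$, for any error probability at most $\rho$. Both have mean at least that probability, and one of the means exceeds it by at most

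$$2t/m=O(n^{-2/3})=o(N^{-1/2}).$$

Each average has variance at most $1/N$. With probability at least $1-2/49>0.95$, both lie within $7N^{-1/2}$ of their means. The smaller average therefore satisfies (2) with $r=8N^{-1/2}$ for large $n$. This estimate uses the set $I$, which is permitted because the definition of $r^*$ allows a separate estimate for each design. The design is favorable, and (a) is proved.

*The test.* Suppose an algorithm as in (b) exists, and run it on the constructed data. With probability at least $0.95-o(1)$, its answer is within $O(n^{-1/2-\gamma})$ of $p$ if there is a clique, and within the same distance of $p'$ if there is none. By (14), $p'-p$ is of order $n^{-1/2-\gamma/2}$. Comparing the answer with $(p+p')/2$ therefore detects the clique with both error probabilities at most $0.05+o(1)$, contrary to the conjecture. □

## References

[1] D. Angluin and P. Laird, Learning from noisy examples, Machine Learning 2(1988)343–370.

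[2] E.W. Barankin, Locally best unbiased estimates, Ann. Math. Statist. 20(1949)477–501.

[3] Q. Berthet and P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, *Proc. Conference on Learning Theory* (2013).

[4] E. Boros, P.L. Hammer and J.N. Hooker, Boolean regression, Ann. Oper. Res. 58(1995)201–226.

[5] M. Brennan, G. Bresler and W. Huleihel, Reducibility and computational lower bounds for problems with planted sparse structure, *Proc. Conference on Learning Theory* (2018).

[6] H. Deng and C.-H. Zhang, Isotonic regression in multi-dimensional spaces and graphs, Ann. Statist. 48(2020)3672–3698.

[7] D.I. Diochnos, Fundamentals for binary classification under label noise, arXiv:2611.25372 (2026).

[8] B. Hajek, Y. Wu and J. Xu, Computational lower bounds for community detection on random graphs, *Proc. Conference on Learning Theory* (2015).

[9] Q. Han, T. Wang, S. Chatterjee and R.J. Samworth, Isotonic regression in general dimensions, Ann. Statist. 47(2019)2440–2471.

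[10] Yu.I. Ingster and I.A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer, New York, 2003).

[11] W. Kong and G. Valiant, Estimating learnability in the sublinear data regime, *Advances in Neural Information Processing Systems* 31 (2018).

[12] M. Meyer and M. Woodroofe, On the degrees of freedom in shape-restricted regression, Ann. Statist. 28(2000)1083–1104.

[13] N. Natarajan, I.S. Dhillon, P. Ravikumar and A. Tewari, Learning with noisy labels, *Advances in Neural Information Processing Systems* 26 (2013).

[14] J. Neyman and E.L. Scott, Consistent estimates based on partially consistent observations, Econometrica 16(1948)1–32.

[15] J.W. Pratt, Length of confidence intervals, J. Amer. Statist. Assoc. 56(1961)549–567.

[16] H.W.J. Reeve and A. Kabán, Classification with unknown class-conditional label noise on non-compact feature spaces, *Proc. Conference on Learning Theory* (2019).

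[17] A.D. Scott and A.D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, J. Stat. Phys. 118(2005)1151–1261.

[18] J.B. Shearer, On a problem of Spencer, Combinatorica 5(1985)241–245.
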